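# INTEGER MULTIFLOW MAXIMIZATION FROM MENGER'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Karzanov and Lomonosov gives a min-max formula for the number of edge-disjoint paths joining prescribed pairs of terminals, provided that every nonterminal node has even degree and the demand graph is bistable. Frank, Karzanov, and Sebő derived it from the locking theorem and the polymatroid intersection theorem. We give a short proof that needs neither. It consists of one application of Menger's theorem and an elementary counting argument that merges two systems of paths into one. In the uncapacitated case the proof yields a polynomial-time algorithm.

**Key words.** multiflow, edge-disjoint paths, Eulerian orientation, splitting off, Menger's theorem

**AMS subject classifications.** 05C38, 90B10, 90C27

## 1. Introduction

Consider an undirected *supply graph* $G=(V,E)$ and a *demand graph* $H=(T,F)$ on a set $T\subseteq V$ of *terminals*. The nodes in $V-T$ are *inner*, and $(G,T)$ is *inner Eulerian* if all of them have even degree. A path of $G$ is *$H$-admissible* if its ends are adjacent in $H$; it may pass through other terminals. We ask how many edge-disjoint $H$-admissible paths there can be.

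For inner Eulerian pairs, Rothschild and Whinston [12] answered this when $H$ has two edges, and Lovász [11] and Cherkasky [2] when $H$ is complete. In both cases $H$ is *bistable*: there are two partitions of $T$ such that two terminals are adjacent exactly when each partition puts them in different classes. The theorem of Karzanov and Lomonosov, Theorem 4.1 below, gives a min-max formula for every inner Eulerian pair and every bistable $H$. A half-integral version was sketched in [9], and full proofs are due to Lomonosov [10] and Karzanov [7, 8]. Hirai [5] studies a much wider class of weighted problems by means of tight spans.

The simplest earlier proof known to us is that of Frank, Karzanov, and Sebő [4]. After a reduction to Eulerian graphs, they apply Edmonds' polymatroid intersection theorem [3] and extend the resulting vector to two bases. They obtain paths from the Lovász–Cherkasky theorem and a degree-bounded form of the locking theorem, and they recover the optimal cuts by uncrossing extremally chosen sets.

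The proof given here uses no multiflow theorem, no polymatroids, and no submodular inequality. In section 2 we show that two path systems, each suited to one family of disjoint terminal sets, can be merged. The reason is that at least half of the edges at a node are good for the first system, at least half are good for the second, and one edge is good for neither. In section 3 a single application of Menger's theorem supplies the optimal cuts together with a family of orientations of $G$. In section 4 the orientations are turned into path systems and merged.

Several ingredients come from earlier work. The auxiliary graph of section 3 is an undirected variant of an idea of Karzanov [7], who found the optimal cuts by one maximum flow computation in an auxiliary digraph (see [4, section 5]). Completing a flow to an Eulerian orientation is familiar from the two-commodity theorem [12]. The statement of Theorem 2.1 is a consequence of the locking theorem, and our direct proof of it splits off an edge at a terminal, as is done in [6, 4]. Switching two paths at a common node is a classical operation (see [10, 1]), and a switch suiting two groups of paths at a node of degree four is chosen in [13, Claim 4.8]. What we believe to be new is the counting proof of Theorem 2.1 and the reduction of the maximization problem to it by marking leaves. This reduction replaces the two polymatroid bases in [4, Lemma 3.5].

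Graphs are finite and may have parallel edges. Loops of $G$ affect neither paths, cuts, nor parities, so we assume that there are none. For $X\subseteq V$, let $d(X)$ be the number of edges of $G$ with exactly one end in $X$, and put $d(v):=d(\{v\})$. A *subpartition* of a set is a family of disjoint nonempty subsets. A *trail* is a walk that repeats no edge; it contains a path with the same ends. A *leaf* is a node of degree one. A node of a digraph is *balanced* if its indegree equals its outdegree.

We use only the following standard facts.

**(M)** (Menger's theorem.) For distinct nodes $p,q$ of a graph, the maximum number of edge-disjoint paths from $p$ to $q$ equals the minimum number of edges leaving a node set that contains $p$ but not $q$.

**(E1)** If all degrees of a graph are even, then its edge set can be partitioned into circuits.

**(E2)** If every node of a digraph is balanced or a leaf, then its edge set can be partitioned into directed circuits and directed paths joining leaves.

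## 2. The pairing problem

In this section $K$ is a loopless graph in which every node is a leaf or has even degree, and $L$ is its set of leaves. A *pairing* of $K$ is a family of edge-disjoint paths, each joining two leaves, such that every leaf is an end of one of them. A pairing *separates* a set $S\subseteq L$ if none of its paths has both ends in $S$. It separates a family of sets if it separates every member. When constructing a pairing we may use trails, since they can be shortened to paths afterwards.

**THEOREM 2.1.** *Let each of $\mathcal A$ and $\mathcal B$ be a family of pairwise disjoint subsets of $L$. If some pairing of $K$ separates $\mathcal A$ and some pairing of $K$ separates $\mathcal B$, then some pairing of $K$ separates $\mathcal A\cup\mathcal B$.*

*Proof.* We use induction on the number of edges. If all neighbors of leaves are leaves, then $K$ has only one pairing and we are done. So let $e=ts$ be an edge such that $t$ is a leaf and $s$ has even degree, say $2r$.

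For an edge $f=sx$ other than $e$, let $K^f$ be obtained by *splitting off* $e$ and $f$, that is, by replacing them with one new edge $tx$. As $t$ is a leaf, we have $x\ne t$. Thus $K^f$ is loopless, its leaf set is $L$, and its other nodes have even degree. Call $f$ *good for* $\mathcal A$ if $K^f$ has a pairing that separates $\mathcal A$. This certainly holds if $K$ has a pairing by trails that separates $\mathcal A$ and in which the trail from $t$ begins with $e,f$.

**CLAIM.** *At least $r$ edges at $s$ are good for $\mathcal A$.*

*Proof.* Take a pairing $\mathcal P$ of $K$, consisting of paths, that separates $\mathcal A$. Let $P\in\mathcal P$ be the path starting at $t$, and let $t'$ be its other end. The edges at $s$ are of three kinds.

(i) The path $P$ has two edges at $s$. The one different from $e$ is good.

(ii) Any other path $Q\in\mathcal P$ through $s$ also has two edges at $s$, and we show that one of them is good. Write $x\sim y$ if the leaves $x,y$ lie in a common member of $\mathcal A$. This relation is symmetric and transitive. If $u,u'$ are the ends of $Q$, then $t\not\sim t'$ and $u\not\sim u'$. We may name these ends so that
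$$t\not\sim u\quad\text{and}\quad t'\not\sim u'. \tag{2.1}$$
Indeed, each of $t\sim u$ and $t'\sim u'$ implies both $t\not\sim u'$ and $t'\not\sim u$, so if (2.1) fails we interchange $u$ and $u'$. Now cut $P$ and $Q$ at $s$ and rejoin the four pieces into a trail from $t$ to $u$ and a trail from $t'$ to $u'$. By (2.1) the new pairing separates $\mathcal A$. Hence the edge by which $Q$ leaves $s$ towards $u$ is good.

(iii) Every edge $f$ at $s$ that is not used by $\mathcal P$ is good. The unused edges form a graph with even degrees, so by (E1) $f$ lies on a circuit of unused edges. Insert this circuit into $P$ immediately after $e$, starting with $f$.

Altogether, at least half of the $2r$ edges at $s$ are good. □

Likewise, at least $r$ edges at $s$ are good for $\mathcal B$. Only $2r-1$ edges at $s$ differ from $e$, so some edge $f$ is good for both families. By induction $K^f$ has a pairing that separates $\mathcal A\cup\mathcal B$. Replacing the new edge by $e$ and $f$ gives such a pairing of $K$. □

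**COROLLARY 2.2.** *Let each of $\mathcal A$ and $\mathcal B$ be a nonempty family of pairwise disjoint subsets of $L$. If every single member of $\mathcal A\cup\mathcal B$ is separated by some pairing, then one pairing separates all of them.*

*Proof.* Let $\mathcal A=\{A_1,\dots,A_h\}$. Applying Theorem 2.1 to $\{A_1,\dots,A_{i-1}\}$ and $\{A_i\}$ for $i=2,\dots,h$, we obtain a pairing that separates $\mathcal A$. Do the same for $\mathcal B$, and apply the theorem once more. □

## 3. Flows and orientations

Let $(G,T)$ be inner Eulerian and let $\mathcal A,\mathcal B$ be partitions of $T$. Their members will be called *classes*; a set occurring in both partitions counts as two classes. Thus every terminal lies in exactly two classes. Put
$$N:=\sum_{t\in T}d(t),$$
and for $w:T\to\mathbf Z_+$ put $w(T):=\sum_{t\in T}w(t)$.

**LEMMA 3.1.** *There are a function $w:T\to\mathbf Z_+$, an orientation $D_S$ of $G$ for each class $S$, and a subpartition $\mathcal K$ of $V$ with the following properties.*

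(a) *In $D_S$, every inner node is balanced and every $t\in S$ has outdegree $w(t)$.*

(b) *$\mathcal K$ covers $T$, and for each $Y\in\mathcal K$ the set $Y\cap T$ is contained in a class.*

(c) $\sum_{Y\in\mathcal K}d(Y)\le 2w(T)-N$.

*Proof.* For each class $S$ take a separate copy $G_S$ of $G$, and denote the copy of a node $v$ by $v_S$. Form a graph $\hat G$ by the following identifications, keeping all edges. Here $A$ ranges over $\mathcal A$ and $B$ over $\mathcal B$.

- For each $t\in A\cap B$, identify $t_A$ with $t_B$.
- Identify all nodes $t_B$ with $t\in T-B$ with one new node $p$.
- Identify all nodes $t_A$ with $t\in T-A$ with one new node $q$.

The node $t_A=t_B$ has degree $2d(t)$, so all nodes of $\hat G$ other than $p$ and $q$ have even degree. By (M) there are, for some $k$, a family of $k$ edge-disjoint paths from $p$ to $q$ and a node set $R$ with $p\in R$, $q\notin R$ that is left by exactly $k$ edges. The paths will give the orientations, and $R$ will give $\mathcal K$.

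Delete the edges of the $k$ paths. The nodes other than $p,q$ still have even degree, and no edge leaves $R$, so $p$ and $q$ lie in different components. A component cannot have exactly one node of odd degree, and therefore all degrees are now even. Orient the remaining edges along circuits, using (E1), and orient the $k$ paths from $p$ to $q$. In this orientation of $\hat G$ every node other than $p,q$ is balanced, and the indegree of $q$ exceeds its outdegree by $k$.

For $A\in\mathcal A$ let $D_A$ be the orientation received by $G_A$. For $B\in\mathcal B$ let $D_B$ be the *reverse* of the orientation received by $G_B$. Inner nodes are balanced in all these orientations. Let $t\in A\cap B$ have outdegree $\alpha$ in $D_A$ and $\beta$ in $D_B$. The balanced node $t_A=t_B$ of $\hat G$ has outdegree $\alpha+(d(t)-\beta)=d(t)$. Hence $\alpha=\beta$, and (a) holds with $w(t):=\alpha$.

In $D_A$ the net outflow from $A$ is $\sum_{t\in A}(2w(t)-d(t))$, and it equals the net inflow to $T-A$. Summed over $A\in\mathcal A$, these net inflows make up the net inflow to $q$. Thus
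$$2w(T)-N=k. \tag{3.1}$$

Next, define
$$X_A:=\{v\in V: v_A\in R\}\quad(A\in\mathcal A),\qquad X_B:=\{v\in V: v_B\notin R\}\quad(B\in\mathcal B).$$
Since $p\in R$ and $q\notin R$, we have $X_S\cap T\subseteq S$ for every class $S$. A terminal $t\in A\cap B$ lies in exactly one of $X_A,X_B$, and hence in exactly one of all the sets $X_S$. Counting the edges that leave $R$ copy by copy, we get
$$\sum_S d(X_S)=k. \tag{3.2}$$

Let $Y_S$ consist of the nodes that belong to $X_S$ and to no $X_{S'}$ with $S'\neq S$. The nonempty sets $Y_S$ form a subpartition $\mathcal K$ satisfying (b).

By (3.1) and (3.2), property (c) follows if no edge $uv$ contributes more to $\sum_S d(Y_S)$ than to $\sum_S d(X_S)$. Put $I(v):=\{S:v\in X_S\}$. If $I(u)=I(v)$, the edge contributes to neither sum. If $I(u)$ and $I(v)$ are distinct singletons, it contributes $2$ to both. In every other case it contributes at most $1$ to the first sum and at least $1$ to the second. □

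## 4. Maximization

Let $\mu(G,H)$ be the maximum number of edge-disjoint $H$-admissible paths. As in [4], a subpartition $\mathcal K$ of $V$ is *admissible* if it covers $T$ and $Y\cap T$ is stable in $H$ for every $Y\in\mathcal K$. Let $\tau(G,H)$ be the minimum of $\frac12\sum_{Y\in\mathcal K}d(Y)$ over all admissible subpartitions. The ends of an $H$-admissible path lie in two different members of such a $\mathcal K$, and the path uses an edge leaving each of them. Therefore
$$\mu(G,H)\le\tau(G,H). \tag{4.1}$$

The following is the theorem of Karzanov and Lomonosov, in the form given in [4, Theorem 4.3].

**THEOREM 4.1.** *If $(G,T)$ is inner Eulerian and $H=(T,F)$ is bistable, then $\mu(G,H)=\tau(G,H)$.*

*Proof.* We may assume that $T\neq\emptyset$. Let $\mathcal A,\mathcal B$ be partitions defining $H$, so that $xy\in F$ exactly when no class contains both $x$ and $y$. Take $w$, the orientations $D_S$, and $\mathcal K$ from Lemma 3.1. Classes are stable in $H$, so $\mathcal K$ is admissible by (b), and (c) gives
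$$\tau(G,H)\le w(T)-N/2. \tag{4.2}$$

Form a graph $K$ from $G$ by attaching $d(t)$ new leaves to each terminal $t$, and *mark* $w(t)$ of them. This is possible because $w(t)\le d(t)$ by (a). All nodes of $V$ have even degree in $K$, so the leaves of $K$ are the $N$ new nodes. For a class $S$, let $L_S$ be the set of marked leaves attached to terminals in $S$.

We first show that each $L_S$ is separated by some pairing of $K$. Extend $D_S$ to $K$ as follows. If a terminal $t$ has outdegree $j$ in $D_S$, direct $j$ of its $d(t)$ new edges towards $t$ and the rest away from $t$. Then every node of $V$ is balanced. For $t\in S$ we have $j=w(t)$, and we choose the $j$ edges to be those at the marked leaves. By (E2), $K$ has a pairing that consists of directed paths. No edge enters a leaf in $L_S$, so none of these paths has both ends in $L_S$.

Each of the families $\{L_A:A\in\mathcal A\}$ and $\{L_B:B\in\mathcal B\}$ consists of disjoint sets. By Corollary 2.2, one pairing separates all the sets $L_S$. It has $N/2$ paths, and there are only $N-w(T)$ unmarked leaves. So at least
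$$N/2-(N-w(T))=w(T)-N/2$$
of its paths have both ends marked.

Consider such a path, and let $x,y$ be the terminals to which its ends are attached. No class $S$ contains both $x$ and $y$, since the pairing separates $L_S$. Hence $x\neq y$ and $xy\in F$, and removing the first and last edges leaves an $H$-admissible path of $G$. Thus $\mu(G,H)\ge w(T)-N/2$. Together with (4.1) and (4.2), this proves the theorem. □

*Remark.* Suppose that the edges have nonnegative integer capacities whose sum at each inner node is even. Replacing each edge by as many parallel edges as its capacity gives the corresponding min-max formula for integer multiflows with bistable $H$. For arbitrary nonnegative integer capacities, doubling them first gives a half-integer maximum multiflow.

## 5. Algorithmic aspects

Suppose that $(G,T)$ is inner Eulerian, that $G$ is uncapacitated and has no isolated nodes, and that $H$ is given by $\mathcal A$ and $\mathcal B$. There are at most $2|T|$ classes, so $\hat G$ has at most $2|T||E|$ edges. By (3.1), $k\le N\le2|E|$. The augmenting path method therefore produces the objects of Lemma 3.1 in $O(|T||E|^2)$ time.

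The graph $K$ has at most $3|E|$ edges. In the proof of Theorem 2.1, the good edges can be read off from the two current pairings, and both pairings can be updated after a splitting, in $O(|E|)$ time. One application of that theorem thus takes $O(|E|^2)$ time, and Corollary 2.2 needs fewer than $2|T|$ applications. A maximum family of $H$-admissible paths and an optimal admissible subpartition are therefore found in $O(|T||E|^2)$ time.

With capacities this procedure is only pseudopolynomial. Strongly polynomial algorithms for that case are given in [7, 4].
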